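# A short proof that overparameterization exacerbates spurious correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Sagawa, Raghunathan, Koh and Liang (2020). In their Gaussian model of spurious correlations, the overparameterized max-margin classifier has worst-group error at least 2/3, whereas underparameterized reweighted logistic regression has worst-group error below 1/4. The key observation is that one training example determines the outcome. By the pigeonhole principle, some majority example with a badly misleading core feature is not memorized, and its margin constraint alone forces the classifier to rely on the spurious feature. The proof keeps all the hypotheses and constants of the original theorem and gives an explicit failure probability.

## 1 Introduction

A classifier that fits its training set perfectly can be accurate on average and still do worse than chance on a small group. Sagawa et al. (2020) proved that this happens in a linear model with a noisy core feature, a cleaner spurious feature, and many noise features that can be used to memorize examples. Their explanation is that memorization costs norm, so the max-margin classifier prefers the feature that leaves less to memorize.

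Their proof tracks memorization across the whole training set. It expands the classifier in the training noise vectors, bounds the coefficients, bounds the fraction of coefficients that are large, and derives a trade-off between that fraction and the test error.

In this paper, we show that it suffices to find a single example that is not memorized. We keep the first step of Sagawa et al., which bounds the norm of the classifier by that of a model that memorizes only the minority. We then observe that this norm is too small to memorize all the majority examples whose core feature is badly misleading (Section 3.2). This removes the expansion, the coefficient bounds and the trade-off. For the underparameterized model, a standard convexity argument replaces their computation of the asymptotic covariance. Appendix A contains the entire proof, which uses no result from their paper.

## 2 Setup

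**Training data.** We work in the explicit-memorization setting of Sagawa et al. (2020). A group is a pair $(y,a)\in\{\pm1\}^2$ consisting of a label and a spurious attribute. An input $x=[x_{\sf core},x_{\sf spu},x_{\sf noise}]\in\mathbb R^{2+N}$ from this group has independent components

$$
x_{\sf core}\sim\mathcal N(y,\sigma_{\sf core}^2),\qquad
x_{\sf spu}\sim\mathcal N(a,\sigma_{\sf spu}^2),\qquad
x_{\sf noise}\sim\mathcal N\Big(0,\frac{\sigma_{\sf noise}^2}{N}I_N\Big),
$$

where $\sigma_{\sf noise}>0$ and the last block is absent if $N=0$. The training examples $(x^{(i)},y^{(i)})$ are independent. Each majority group ($a=y$) contributes $n_{\sf maj}/2$ of them, and each minority group ($a=-y$) contributes $n_{\sf min}/2$. We write $n=n_{\sf maj}+n_{\sf min}$ and $p_{\sf maj}=n_{\sf maj}/n$.

**Models.** A model is a vector $w=[w_{\sf core},w_{\sf spu},w_{\sf noise}]$. It is a *separator* if $y^{(i)}w\cdot x^{(i)}\ge1$ for all $i$. When separators exist, the max-margin classifier $\hat w^{\sf mm}$ is the separator of least Euclidean norm, rescaled to unit length. The reweighted estimator $\hat w^{\sf rw}$ minimizes the sum, over the four groups, of the group's average training loss $\ell(yw\cdot x)$, where $\ell(t)=\log(1+e^{-t})$.

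**Metric.** The worst-group error is

$$
\mathrm{Err}_{\sf wg}(w)=\max_{(y,a)}\ \mathbb P(yw\cdot x<0\mid y,a),
$$

where $x$ is a fresh test input. It is unchanged by positive rescaling of $w$. We denote the standard Gaussian density and CDF by $\varphi$ and $\Phi$.

## 3 Theoretical analysis

### 3.1 Worst-group error in the two regimes

The following is Theorem 1 of Sagawa et al. (2020), with its probabilistic qualifiers made explicit.

**Theorem 1.**

**(a) Overparameterized regime.** *Suppose that*

$$
p_{\sf maj}\ge1-\tfrac1{2001},\quad
\sigma_{\sf core}^2\ge1,\quad
\sigma_{\sf spu}^2\le\frac1{16\log(100n_{\sf maj})},\quad
\sigma_{\sf noise}^2\le\frac{n_{\sf maj}}{600^2},\quad
n_{\sf min}\ge100.
$$

*Then there is an $N_0$ such that, for each $N>N_0$,*

$$\mathrm{Err}_{\sf wg}(\hat w^{\sf mm})\ge 2/3$$

*with probability at least $1-\delta$ over the training set, where*

$$\delta=n\,(100n_{\sf maj})^{-9/8}+3e^{-n_{\sf maj}/26000}.$$

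**(b) Underparameterized regime.** *Suppose that $N=0$, $p_{\sf maj}=1-\frac1{2001}$, $\sigma_{\sf core}^2=1$ and $\sigma_{\sf spu}^2=0$. As examples are added and $n_{\sf maj},n_{\sf min}\to\infty$, almost surely*

$$\mathrm{Err}_{\sf wg}(\hat w^{\sf rw})\to\Phi(-1)<1/4.$$

The original statement of (a) says "with high probability", and its proof allows a failure probability of at least $1/100$. The hypotheses imply $n_{\sf maj}\ge2\cdot10^5$ and $n\le1.0005\,n_{\sf maj}$. Hence $\delta<0.003$ for all admissible parameters, and $\delta\to0$ as $n\to\infty$.

### 3.2 One unmemorized example is enough

We first describe the idea behind (a). For this description only, take $\sigma_{\sf core}=1$, $w_{\sf core}\ge0$ and $y=1$.

**The minority sets the budget.** A model can use the spurious feature to fit the majority and the noise features to fit the minority. The minimum-norm separator is no longer than this model. Consequently, its noise weights can supply nearly the full margin to fewer than $0.0055\,n_{\sf maj}$ examples.

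**Misleading examples exceed the budget.** Call a majority example *misleading* if $x_{\sf core}\le-\frac32x_{\sf spu}$. This requires a deviation of at most $2.5$ standard deviations, so we expect at least $0.0062\,n_{\sf maj}$ such examples. One of them must therefore be classified correctly by the core and spurious features alone. That is possible only if $w_{\sf spu}>\frac32w_{\sf core}$.

**Fitting that example hurts the minority.** A minority test point has $x_{\sf spu}\approx-1$, so it is misclassified whenever $x_{\sf core}$ is below about $\frac32$. This has probability about $\Phi(\frac12)\approx0.69$.

## 4 Related work

**The original proof.** The closest work is Sagawa et al. (2020), and we know of no other proof of their theorem. The comparison with a separator that memorizes only the minority is their idea, and Proposition 1 below is a variant of their Lemma 1. They also identified the population minimizer used in (b). Their proof of (a) goes through nine lemmas, a corollary and a proposition. Their proof of (b) also bounds a gradient covariance and a Hessian in order to apply asymptotic normality.

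Our route avoids two steps of that proof that need repair. First, their Lemma 5 places every spurious feature within $1/5$ of its mean. At $n=200{,}100$ and the largest permitted $\sigma_{\sf spu}$, this is about $3.3$ standard deviations, so roughly 200 exceptions are expected. We use the radius $3/8$. Second, their Proposition 3 applies the Dvoretzky–Kiefer–Wolfowitz inequality with the weights held fixed, although the learned weights depend on the sample. We count points in just two half-planes, both fixed in advance.

**Max-margin classifiers and spurious features.** Related failures have been proved under other assumptions, through norm comparisons (Nagarajan et al., 2020), bounds for interpolators with a given margin (Wald et al., 2022), and convex duality with a noiseless core feature (Puli et al., 2023). Chaudhuri et al. (2022) show how the tails of imbalanced groups determine the max-margin classifier. Behnia et al. (2022) bound worst-group error by following gradient descent, assuming a core signal that grows with $n$. Lu et al. (2022) study group-dependent margins as a remedy and quote the $2/3$ bound from Sagawa et al.

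**Standard techniques.** The view of orthogonal extra coordinates as slack variables with a quadratic cost is classical (e.g., Freund and Schapire, 1999). The passage from convergence of convex losses to convergence of their minimizers is also standard (e.g., Hjort and Pollard, 1993).

## 5 Discussion

The proof identifies which examples drive the failure: majority examples that the core feature gets badly wrong. Once they outnumber the minority by a large enough constant factor, they cannot all be memorized, and fitting any one of them without memorization already produces high worst-group error. Optimality of the classifier enters only through a bound on its norm, so the conclusion holds for every separator that obeys that bound. We have kept the original constants and do not claim that they are sharp.

## A Proof of Theorem 1

### A.1 Notation

Write $y^{(i)}x^{(i)}=[c_i,s_i,\xi_i]$. These variables are all independent, with

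$$
c_i\sim\mathcal N(1,\sigma_{\sf core}^2),\qquad
s_i\sim\mathcal N(\pm1,\sigma_{\sf spu}^2),\qquad
\xi_i\sim\mathcal N(0,\sigma_{\sf noise}^2I_N/N).
$$

The mean of $s_i$ is $+1$ on the majority and $-1$ on the minority. Let $\Xi$ be the $n\times N$ matrix with rows $\xi_i$. Then $w$ is a separator exactly when

$$
w_{\sf core}c_i+w_{\sf spu}s_i+(\Xi w_{\sf noise})_i\ge1\qquad\text{for all }i. \tag{1}
$$

### A.2 Overparameterized regime

Set $k=n_{\sf maj}/2000$. The hypotheses give $n_{\sf min}\le k$ and $\sigma_{\sf noise}^2\le k/180$.

**Lemma 1.** *For each sufficiently large $N$, the following hold together with probability at least $1-\delta$.*

- **(E1)** $|s_i-\mathbb Es_i|\le3/8$ *for all $i$.*
- **(E2)** *For each $\varepsilon\in\{\pm1\}$, at least $11k$ majority examples satisfy $\varepsilon c_i\le-\frac32\sigma_{\sf core}s_i$.*
- **(E3)** *All eigenvalues of $\Xi\Xi^\top/\sigma_{\sf noise}^2$ lie in $[0.99,1.01]$.*

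*Proof.* A standard Gaussian $Z$ satisfies $\mathbb P(|Z|>t)\le e^{-t^2/2}$. By the union bound and the hypothesis on $\sigma_{\sf spu}$, (E1) fails with probability at most $n(100n_{\sf maj})^{-9/8}$.

For a majority example, $\varepsilon c_i/\sigma_{\sf core}+\frac32s_i$ is Gaussian with mean at most $5/2$ and variance at least $1$. It is therefore nonpositive with probability at least $\Phi(-5/2)>0.0062$. So each count in (E2) stochastically dominates a binomial variable $B$ with mean $\mu=12.4k$. The Chernoff bound $\mathbb P(B\le\mu-t)\le e^{-t^2/(2\mu)}$, with $t=1.4k$, shows that (E2) fails with probability at most $2e^{-k/13}$.

By the law of large numbers, the $n\times n$ matrix $\Xi\Xi^\top/\sigma_{\sf noise}^2$ tends to $I_n$ in probability as $N\to\infty$. So for large $N$, (E3) fails with probability at most $e^{-k/13}$. The three failure bounds sum to $\delta$. ∎

From now on, fix a training set that satisfies (E1)–(E3).

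**Proposition 1 (A short separator exists).** *Some separator $w$ satisfies*

$$\sigma_{\sf noise}^2\|w\|^2\le10.4\,k. \tag{2}$$

*Proof.* Let $r\in\mathbb R^n$ equal $16/5$ on the minority and $0$ on the majority. Take $w=[0,\frac85,v]$ with $v=\Xi^\top(\Xi\Xi^\top)^{-1}r$, so that $\Xi v=r$. By (E1), the left side of (1) is at least $\frac85\cdot\frac58=1$ on the majority, and at least $-\frac85\cdot\frac{11}8+\frac{16}5=1$ on the minority. Since $\|v\|^2=r^\top(\Xi\Xi^\top)^{-1}r$, (E3) gives

$$
\sigma_{\sf noise}^2\|w\|^2\le\Big(\frac85\Big)^2\frac{k}{180}+\Big(\frac{16}5\Big)^2\frac{k}{0.99}<10.4\,k.\qquad∎
$$

**Proposition 2 (Short separators rely on the spurious feature).** *Every separator $w$ that satisfies (2) has*

$$w_{\sf spu}\ge\tfrac32\sigma_{\sf core}|w_{\sf core}|+\tfrac1{100}. \tag{3}$$

*Proof.* Choose $\varepsilon\in\{\pm1\}$ with $w_{\sf core}=\varepsilon|w_{\sf core}|$. By (E3) and (2),

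$$\|\Xi w_{\sf noise}\|^2\le1.01\cdot10.4\,k<11k\cdot0.98^2.$$

Hence one of the examples that (E2) provides for this $\varepsilon$ has $(\Xi w_{\sf noise})_i<0.98$. For that example, (1) gives

$$
0.02\le w_{\sf core}c_i+w_{\sf spu}s_i\le s_i\Big(w_{\sf spu}-\tfrac32\sigma_{\sf core}|w_{\sf core}|\Big).
$$

Since $0<s_i<2$ by (E1), this implies (3). ∎

**Proof of Theorem 1(a).** Take $N_0\ge150^2\cdot10.4\,k$ large enough for Lemma 1, and let $w$ be the minimum-norm separator. It satisfies (2) by Proposition 1, and hence (3) by Proposition 2.

On a minority test point, $yw\cdot x$ has the law of $w_{\sf core}-w_{\sf spu}+\tau Z$, where $Z$ is standard Gaussian and

$$
\tau=\big(\sigma_{\sf core}^2w_{\sf core}^2+\sigma_{\sf spu}^2w_{\sf spu}^2+\sigma_{\sf noise}^2\|w_{\sf noise}\|^2/N\big)^{1/2}.
$$

Bound $\tau$ by the sum of the square roots of its three terms. For the first use (3), for the second use $\sigma_{\sf spu}\le1/16$, which follows from $\log(100n_{\sf maj})>16$, and for the third use (2) and $N>N_0$. This gives

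$$
\tau\le\Big(\tfrac23w_{\sf spu}-\tfrac1{150}\Big)+\tfrac1{16}w_{\sf spu}+\tfrac1{150}\le\tfrac34w_{\sf spu}.
$$

Also, (3) and $\sigma_{\sf core}\ge1$ give $w_{\sf core}-w_{\sf spu}\le-\frac13w_{\sf spu}<0$. The test point is therefore misclassified whenever $Z<4/9$, and

$$\mathrm{Err}_{\sf wg}(\hat w^{\sf mm})\ge\Phi(4/9)>0.67>2/3.\qquad∎$$

### A.3 Underparameterized regime

We use one textbook fact. If finite convex functions on $\mathbb R^d$ converge pointwise on a dense set to a finite convex function, then they converge to it uniformly on compact sets (Rockafellar, 1970, Theorem 10.8).

**Proof of Theorem 1(b).** Now $s_i=\pm1$ exactly, and half of the reweighted objective is

$$
\hat L(w)=\frac1{n_{\sf maj}}\sum_{i\text{ majority}}\ell(w_{\sf core}c_i+w_{\sf spu})+\frac1{n_{\sf min}}\sum_{i\text{ minority}}\ell(w_{\sf core}c_i-w_{\sf spu}).
$$

Its expectation is

$$
L(w)=\mathbb E\big[\ell(w_{\sf core}c+w_{\sf spu})+\ell(w_{\sf core}c-w_{\sf spu})\big],\qquad c\sim\mathcal N(1,1).
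$$

The function $L$ is strictly convex, because $\ell$ is strictly convex and $[c,1],[c,-1]$ span $\mathbb R^2$ when $c\ne0$. Since $|\ell'|\le1$, we may differentiate under the expectation. At $w^\star=[2,0]$, the derivative in $w_{\sf spu}$ vanishes because $L$ is even in $w_{\sf spu}$. The derivative in $w_{\sf core}$ is

$$
-2\int_{\mathbb R}\frac{t\,\varphi(t-1)}{1+e^{2t}}\,dt=-e^{-1/2}\int_{\mathbb R}\frac{t\,\varphi(t)}{\cosh t}\,dt=0,
$$

because the last integrand is odd. So $w^\star$ is the unique minimizer of $L$.

By the strong law of large numbers at rational points and the fact above, almost surely $\hat L\to L$ uniformly on compact sets. Given any circle centered at $w^\star$, it follows that eventually $\hat L>\hat L(w^\star)$ on the whole circle. By convexity the same holds outside it, so $\hat L$ attains its minimum, and does so only inside the circle. Hence $\hat w^{\sf rw}\to[2,0]$ almost surely. Once $\hat w^{\sf rw}_{\sf core}>0$,

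$$
\mathrm{Err}_{\sf wg}(\hat w^{\sf rw})=\Phi\Big(-1+\frac{|\hat w^{\sf rw}_{\sf spu}|}{\hat w^{\sf rw}_{\sf core}}\Big)\longrightarrow\Phi(-1)<0.16<1/4.\qquad∎
$$
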